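# Predictor-Blind Recruitment for Active Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prediction-guided active experiments of Ao, Chen and Simchi-Levi (2024), a predictor determines both whom to recruit and which recruits to test. We ask how much the first of these two uses is worth. We prove that Neyman recruitment, which ignores the predictor, comes within a factor 9/8 of the jointly optimal asymptotic variance for every population, predictor and budget. When a fraction $\gamma\le 4/9$ of recruits is tested, the exact worst-case factor is $1+(\sqrt\gamma-\gamma)/2$, and every other recruitment density is strictly worse. We then consider experiments with $L$ phases, each designed before anything is known about the next predictor. We determine the best possible ratio to the fully informed design for every $L$ and give a rule that attains it. The ratios are $9/8,\ (1+\sqrt2)/2,\ 1.268\ldots$, and they increase to 2. In contrast, repeating Neyman allocation at every phase can lose a factor of order $\sqrt L$.

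## 1. Introduction

Participants are often recruited before the model that will predict their outcomes exists. A survey panel or clinical cohort is enrolled once, and predictors are trained and replaced afterwards. The experimenter can wait for the predictor before deciding whom to test, but cannot redo the recruitment.

Ao et al. (2024) study recruitment and testing jointly. Their optimal sampling density is proportional to the population density times the standard deviation of the *predictable part* of the outcome. It changes with the predictor and can be far from Neyman's density, which uses the total standard deviation. This suggests that recruiting without the predictor could be very costly.

We ask two questions. (1) How much precision is lost by recruiting without the predictor, and which density loses least? (2) Do these losses accumulate when the sample is thinned repeatedly as new predictors arrive?

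For the first question, we show that Neyman recruitment increases the variance by at most one eighth. The constant is sharp for every population, and Neyman's density is the only one with this guarantee. For the second, we find the exact minimax loss for every number of phases. It stays bounded, although the obvious extension of Neyman allocation has unbounded loss.

Section 2 sets up the problem. Section 3 treats the model of Ao et al. (2024), and Section 4 treats several phases. All proofs are in the appendix.

### 1.1. Related Work

We draw on two-phase sampling, prediction-powered inference and competitive analysis.

**Two-Phase Sampling.** Optimal allocation and double sampling are due to Neyman (1934, 1938). The efficiency theory is that of monotone missing data (Robins et al. 1994, Tsiatis 2006). For a given first phase, the optimal second-phase probability is a capped multiple of the residual standard deviation (Gilbert et al. 2014, Wang et al. 2023). Kato et al. (2024) optimize the recruitment density without a predictor. These results optimize a design for given auxiliary information. We compare one recruitment density with the optimal designs for all predictors at once.

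**Prediction-Powered Inference.** Following Angelopoulos et al. (2023), Zrnic and Candès (2024) label units according to model uncertainty. Angelopoulos et al. (2025) derive cost-optimal labeling rules, and Brawand et al. (2026) also choose among several predictors. The closest work is Ao et al. (2024), whose joint optimum is our benchmark. We are not aware of an earlier bound on what knowledge of the predictor contributes to recruitment.

**Competitive Analysis.** Zhao (2023) gives competitive ratios for Neyman allocation with unknown variances, which can be learned during the experiment. Here the missing information arrives only after the decision. For randomized truncation in simulation, Rhee and Glynn (2015) and Kahalé (2020) compute optimal probabilities from the whole variance profile. Kahalé also gives a choice within a logarithmic factor that needs no variance information.

Our upper bound uses the online primal–dual method (Buchbinder and Naor 2009), with the square root of a running sum familiar from adaptive step sizes (Auer et al. 2002, McMahan and Streeter 2010). Our lower bound is a finite version of the extremal problem in Hardy's inequality. Sharp constants defined by a recursion also occur in the prophet inequalities of Hill and Kertz (1982).

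## 2. Model

### 2.1. Basic Setup

A unit has a covariate $X$ with known density $q$ and an outcome $Y$ with $\mathbb E Y^2<\infty$. The target is $\theta=\mathbb EY$. Write $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ and assume $\mathbb E\sigma(X)>0$.

A prediction $F=f(X,W)$ may use arbitrary side information $W$. We therefore allow $F$ to be any random variable jointly distributed with $(X,Y)$. It splits the variance as $\sigma^2=\alpha+\beta$, where

$$\alpha(X)=\operatorname{Var}(\mathbb E[Y\mid X,F]\mid X),\qquad \beta(X)=\mathbb E[\operatorname{Var}(Y\mid X,F)\mid X].$$

The experimenter recruits $T$ units from a density $p$, records $F$, and observes $Y$ with probability $\pi(X)$. By Theorem 1 of Ao et al. (2024), the semiparametric efficiency bound for $\theta$ is

$$V(p,\pi)=\int \frac{q^2(x)}{p(x)}\left(\alpha(x)+\frac{\beta(x)}{\pi(x)}\right)dx. \tag{1}$$

A design is feasible for the budget $\gamma\in(0,1]$ if $0\le\pi\le1$ and $\int p\pi\le\gamma$. When the constraint $\pi\le1$ is inactive, the optimum is the one found by Ao et al.: $p^*\propto q\sqrt\alpha$ and $\pi^*\propto\sqrt{\beta/\alpha}$. We impose this constraint throughout.

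We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. Requiring positive probabilities would change no infimum, since one can mix in a small amount of uniform sampling.

### 2.2. Predictor-Blind Recruitment

A *predictor-blind* experimenter chooses $p$ knowing the law of $(X,Y)$, and chooses $\pi$ after learning the law of $(X,F,Y)$. The worst-case loss of $p$ is

$$R(p,\gamma)=\sup_F\ \frac{\inf_\pi V(p,\pi)}{\inf_{p',\pi'}V(p',\pi')},$$

where both infima are over feasible designs. The population is fixed in this supremum, and only the predictor varies. Neyman's density is

$$p_N(x)=\frac{q(x)\sigma(x)}{\mathbb E\sigma(X)}.$$

## 3. The Optimal Blind Design

### 3.1. Efficiency of Neyman Recruitment

Define

$$R_0(\gamma)=1+\frac{\sqrt\gamma-\gamma}{2}.$$

Its maximum is $R_0(1/4)=9/8$.

**Theorem 1.** *For every population and every $\gamma\in(0,1]$, we have $R(p_N,\gamma)\le 9/8$. If $\gamma\le4/9$, then $R(p_N,\gamma)\le R_0(\gamma)$.*

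Letting the predictor guide recruitment therefore removes at most one ninth of the variance. Equivalently, a Neyman-recruited study that is 12.5% larger matches the jointly optimal study, whichever predictor is eventually used.

The reason is that recruits serve two purposes. Where the predictor is good, they supply predictions. Where it is poor, they supply candidates for testing. The total variance $\sigma^2$ accounts for both needs.

The bound (1) is jointly convex in $(p,p\pi)$. So if only a fraction $\phi$ of the sample must be recruited blind, mixing the two designs gives a factor of at most $1+\phi/8$.

### 3.2. Minimax Optimality

Let $\chi^2(p)=\int p_N^2/p-1$. This is nonnegative and vanishes only when $p=p_N$ almost everywhere.

**Theorem 2.** *For every population, every density $p$ and every $\gamma\in(0,1)$,*

$$R(p,\gamma)\ \ge\ R_0(\gamma)+\frac{1-\gamma}{2}\,\chi^2(p).$$

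*Consequently, for $\gamma\le4/9$ we have $\min_pR(p,\gamma)=R_0(\gamma)$, and $p_N$ is the unique minimizer.*

For untargeted recruitment, $\chi^2(q)=\operatorname{Var}\sigma(X)/(\mathbb E\sigma(X))^2$, which can be arbitrarily large. Targeting by outcome variance can thus yield an unbounded gain, while the further gain from targeting by predictability is at most 9/8.

## 4. Multi-Phase Setting

Suppose that measurements $F_1,\dots,F_{L-1}$ become available in turn, followed by $F_L=Y$. Phase 1 recruits from $p$ and records $F_1$. Phase $k\ge2$ keeps each remaining unit with probability $\pi_k$ and records $F_k$. Set

$$r_k=\frac{p(X)}{q(X)}\pi_2\cdots\pi_k,\qquad D_k=\mathbb E[Y\mid\mathcal F_k]-\mathbb E[Y\mid\mathcal F_{k-1}],$$

where $\mathcal F_k$ is generated by $X,F_1,\dots,F_k$. All expectations are under the population law.

Let $\mathcal G_k$ be the information on which $r_k$ may depend. In the *covariate-based* model, $\mathcal G_k=\mathcal F_0$, as in Ao et al. (2024). In the *prediction-based* model, $\mathcal G_k=\mathcal F_{k-1}$. Given budgets $\gamma_1=1$ and $\gamma_2,\dots,\gamma_L\in(0,1]$, a design is feasible if each $r_k$ is $\mathcal G_k$-measurable and

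$$r_1\ge\dots\ge r_L\ge0,\qquad \mathbb Er_k\le\gamma_k .$$

Let $\Delta_k$ indicate that a unit reaches phase $k$. The usual efficient influence function for this monotone design is $\sum_k\Delta_kD_k/r_k$. Its terms are orthogonal, so its variance is

$$V(r)=\sum_{k=1}^L\mathbb E\!\left[D_k^2/r_k\right]. \tag{2}$$

Let $V^*$ be the infimum of (2) over feasible designs. For $L=2$ in the covariate-based model, (2) equals (1).

A *blind rule* chooses each $r_k$ using only the budgets and the law of $(X,F_1,\dots,F_{k-1},Y)$. Randomizing the rule does not help: averaging $r$ over the random seed preserves feasibility and, by convexity, does not increase the expected variance.

### 4.1. Implementation

The rule has one parameter. For $\kappa\in[1/2,1]$, define

$$G_\kappa(\rho)=1-\kappa-\Big(1-\frac{\kappa}{2\rho}\Big)^2,\qquad \rho_0=\frac\kappa2,\qquad \rho_{k+1}=1-\sqrt{\max\{G_\kappa(\rho_k),0\}}.$$

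Let $\kappa_L$ be the smallest $\kappa\in[1/2,1]$ for which $\rho_L=1$, and let $C_L=1/\kappa_L$.

**Lemma 1.** *The constants $C_L$ are well defined, strictly increasing and less than 2. At $\kappa=\kappa_L$,*

$$\rho_0<\rho_1<\dots<\rho_L=1,\qquad (1-\rho_{k+1})^2=G_\kappa(\rho_k)\quad(0\le k<L). \tag{3}$$

*Moreover, $C_2=9/8$, $C_3=(1+\sqrt2)/2$, and $2-C_L\sim2(\boldsymbol\pi/L)^{2/3}$, where $\boldsymbol\pi=3.14\ldots$*

At phase $k$ the rule uses the current residual variance

$$\sigma_k^2=\mathbb E\big[(Y-\mathbb E[Y\mid\mathcal F_{k-1}])^2\mid\mathcal G_k\big].$$

**Algorithm 1: Blind Multi-Phase Design.** Set $\kappa=\kappa_L$ and give each unit the state $h_0=y_0=0$. For $k=1,\dots,L$:

1. If $\sigma_k=0$, set $r_k=0$.
2. Otherwise set $h_k=\sqrt{h_{k-1}^2+\lambda_k/\sigma_k^2}$ and $r_k=1/y_k$, where $y_k$ is the larger root $u$ of
$$\kappa u(u-y_{k-1})+(u-h_k)^2-(u-h_{k-1})^2=0. \tag{4}$$
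The number $\lambda_k\ge0$ is common to all units. It is the smallest value for which $\mathbb Er_k\le\gamma_k$.
3. If $k=1$, recruit from $qr_1$. If $k\ge2$, keep each remaining unit with probability $r_k/r_{k-1}$.

The first phase is Neyman recruitment. Each later phase needs a one-dimensional search and two stored numbers per unit.

### 4.2. Minimax Efficiency

**Theorem 3.** *In both models, Algorithm 1 is a feasible blind rule and satisfies $V(r)\le C_LV^*$. If it is run with $\mathcal G_k$-measurable estimates satisfying $b_k\sigma_k^2\le\hat\sigma_k^2\le Kb_k\sigma_k^2$ for some constants $b_k>0$, then $V(r)\le KC_LV^*$.*

In particular, the factor 9/8 also holds when the testing probability may depend on the prediction. The next result shows that $C_L$ cannot be improved for any population, even if all budgets are announced in advance.

**Theorem 4.** *For each $L$ there are budgets $\gamma_1,\dots,\gamma_L$ with the following property. In either model, for every population and every blind rule, there are predictions $F_1,\dots,F_{L-1}$ for which $V(r)\ge C_LV^*$.*

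Section 3 might suggest a simpler rule, which treats every phase as the last:

$$r_1=\sigma_1/t_1,\qquad r_k=\min\{r_{k-1},\,\sigma_k/t_k\},$$

where $t_k\ge0$ is the smallest value that meets the budget. We call this *repeated Neyman allocation*.

**Theorem 5.** *In the prediction-based model, the supremum of $V(r)/V^*$ for repeated Neyman allocation, over populations, predictions and budgets, lies between $\sqrt L/4$ and $\sqrt L$.*

Repeated Neyman allocation can keep the same expensive group through many phases while thinning a different small group each time. Algorithm 1 avoids this because $h_k$ records the accumulated cost of keeping a unit.

## 5. Numerical Illustration

Take two equally large groups with unit outcome variance, 1,200 recruits and 300 tests. Neyman recruitment enrolls 600 from each group. Suppose the predictor turns out to be perfect in the first group and useless in the second, so that all tests go to the second. The variance is

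$$\frac{1}{4\cdot600}+\frac1{4\cdot300}=\frac1{800}.$$

An informed experimenter would enroll 900 and 300 and obtain $1/900$. By Theorem 1, no example has a larger ratio. The exact worst-case ratios at other budgets are as follows.

| $\gamma$ | 0.01 | 0.04 | 0.09 | 0.16 | 0.25 | 0.36 |
|---|---|---|---|---|---|---|
| $R(p_N,\gamma)$ | 1.045 | 1.080 | 1.105 | 1.120 | 1.125 | 1.120 |

## 6. Conclusion

A sample recruited by Neyman's rule is within 9/8 of optimal for every future predictor, and no other recruitment density has this property. With $L$ phases, the exact cost of not knowing future predictors is $C_L$.

These results concern asymptotic variances, with current residual variances known exactly or up to a bounded factor. For $\gamma>4/9$ we have shown only that the two-phase minimax ratio lies between $R_0(\gamma)$ and $9/8$.

## References

Angelopoulos AN, Bates S, Fannjiang C, Jordan MI, Zrnic T (2023) Prediction-powered inference. *Science* 382.

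Angelopoulos AN, Eisenstein J, Berant J, Agarwal A, Fisch A (2025) Cost-optimal active AI model evaluation. arXiv:2506.07949.

Ao R, Chen H, Simchi-Levi D (2024) Prediction-guided active experiments. arXiv:2411.12036.

Auer P, Cesa-Bianchi N, Gentile C (2002) Adaptive and self-confident on-line learning algorithms. *J. Comput. System Sci.* 64.

Brawand N, Leclerc N, Ngo A, Peterson M, Vishwanath S, Alhussein L, Wellner B (2026) Active multiple-prediction-powered inference. arXiv:2605.08429.

Buchbinder N, Naor J (2009) Online primal-dual algorithms for covering and packing. *Math. Oper. Res.* 34.

Gilbert PB, Yu X, Rotnitzky A (2014) Optimal auxiliary-covariate-based two-phase sampling design for semiparametric efficient estimation of a mean or mean difference, with application to clinical trials. *Stat. Med.* 33.

Hill TP, Kertz RP (1982) Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Ann. Probab.* 10.

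Kahalé N (2020) Randomized dimension reduction for Monte Carlo simulations. *Management Sci.* 66. arXiv:1708.07466.

Kato M, Oga A, Komatsubara W, Inokuchi R (2024) Active adaptive experimental design for treatment effect estimation with covariate choice. *ICML*.

McMahan HB, Streeter M (2010) Adaptive bound optimization for online convex optimization. *COLT*.

Neyman J (1934) On the two different aspects of the representative method. *J. Roy. Statist. Soc.* 97.

Neyman J (1938) Contribution to the theory of sampling human populations. *J. Amer. Statist. Assoc.* 33.

Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Robins JM, Rotnitzky A, Zhao LP (1994) Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Tsiatis AA (2006) *Semiparametric Theory and Missing Data*. Springer.

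Wang R, Wang Q, Miao W (2023) A maximin optimal approach for sampling designs in two-phase studies. arXiv:2312.10596.

Zhao J (2023) Adaptive Neyman allocation. arXiv:2309.08808.

Zrnic T, Candès EJ (2024) Active statistical inference. arXiv:2403.03208.

## Appendix A. Proof of Main Results

### A.1. Proof of Theorem 1

The bound 9/8 is the case $L=2$ of Theorem 3, whose proof does not use this section. We prove the bound for $\gamma\le4/9$.

Rescale $Y$ so that $\mathbb E\sigma(X)=1$, and write $\bar{\mathbb E}$ for expectation under $p_N$. Put $s=\sqrt\beta/\sigma\in[0,1]$ and $c=\sqrt{1-s^2}$. For a feasible design, set $u=p/p_N$ and $v=u\pi$. Then

$$V(p,\pi)=\bar{\mathbb E}\Big[\frac{c^2}{u}+\frac{s^2}{v}\Big],\qquad \bar{\mathbb E}u\le1,\quad\bar{\mathbb E}v\le\gamma,\quad v\le u. \tag{5}$$

In particular $V^*\ge1$.

**The Neyman design.** If $p_N(s>0)\le\gamma$, then $\pi=\mathbf 1\{s>0\}$ gives variance 1 and we are done. Otherwise choose $t>0$ so that $\pi=\min\{1,s/t\}$ has $\bar{\mathbb E}\pi=\gamma$. Define

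$$H(s)=\begin{cases}ts-s^2/2,&s\le t,\\ t^2/2,&s\ge t.\end{cases}$$

Pointwise, $c^2+s^2/\pi+t^2\pi=1+2H(s)$. Hence

$$U:=V(p_N,\pi)=1+2\bar{\mathbb E}H(s)-t^2\gamma. \tag{6}$$

**A lower bound for all designs.** Suppose that $a>0$ and $m$ satisfy

$$m\ge t,\qquad \ell:=\sqrt{a^2+m^2}\ge a+H(1). \tag{7}$$

We claim that for all $0\le v\le u$ and $s\in[0,1]$,

$$\frac{c^2}{u}+\frac{s^2}{v}+a^2u+m^2v\ \ge\ 2a+2H(s). \tag{8}$$

Let $s_0=m/\ell$. Suppose first that $s\ge s_0$. Since $v\le u$, replacing $s$ by $s_0$ does not increase the left side. The AM–GM inequality then bounds it below by $2\ell\ge2a+2H(s)$.

Now suppose that $s\le s_0$. The left side is at least $2(ac+ms)$. Consider

$$\varphi(s)=\frac{ac+ms-a-ts+s^2/2}{s}=m-t+\frac s2-\frac{as}{1+\sqrt{1-s^2}}.$$

This function is concave, because $s/(1+\sqrt{1-s^2})$ has nonnegative Taylor coefficients. We have $\varphi(0)=m-t\ge0$. Since $ts_0-s_0^2/2\le H(1)$, we also have $s_0\varphi(s_0)\ge\ell-a-H(1)\ge0$. Thus $\varphi\ge0$ on $[0,s_0]$, which proves (8) for $s\le\min\{t,s_0\}$. On $[t,s_0]$, the function $ac+ms$ increases while $H$ is constant. This proves the claim.

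Put $N=a^2+m^2\gamma$ and $M=2a-1+t^2\gamma$, and suppose that $M>0$. Apply (8) to $(\xi u,\xi v)$ with $\xi=M/N$, and take expectations. By (5) and (6), every feasible design satisfies $V/\xi+\xi N\ge U+M$. Therefore

$$\frac{U}{V^*}-1\ \le\ \frac{N-M}{M}=\frac{(1-a)^2+\gamma(m^2-t^2)}{M}. \tag{9}$$

**Choice of $a$ and $m$.** Write $g=\sqrt\gamma$. Since $g\le2/3$, we have $\gamma/4\le(g-g^2)/2$.

If $t\le1$, take $a=1$ and $m^2=t^2+t^4/4$. Then (7) holds and $M\ge1$, so (9) is at most $\gamma/4$.

If $t>1$, put $w=t\gamma=\bar{\mathbb E}s\le1$ and $d=H(1)=t-1/2$. Take

$$a=1-w/2,\qquad m^2=t^2+\max\{d(1-w)-1/4,\ 0\}.$$

Condition (7) holds because $d^2+2ad=t^2+d(1-w)-1/4$. Also $M=1-w+w^2/\gamma>0$. If the maximum is zero, then (9) equals $w^2/(4M)\le\gamma/4$. Otherwise $N-M=w(1+\gamma/2)-\tfrac34(w^2+\gamma)$, and expanding gives

$$\frac{g-g^2}{2}M-(N-M)=\frac{2+g}{4g}(w-g)^2\ge0.$$

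In every case $U/V^*\le R_0(\gamma)$. ∎

### A.2. Proof of Theorem 2

We use the following fact here and in Section A.5. Let $\nu$ be an atomless finite measure on $B$, let $\psi:B\to[0,\infty]$ be measurable, and let $0<w\le\nu(B)$. Choosing the points where $\psi$ is largest gives a set $A\subseteq B$ with

$$\nu(A)=w,\qquad\int_A\psi\,d\nu\ge\frac{w}{\nu(B)}\int_B\psi\,d\nu. \tag{10}$$

Keep the notation of (5), with $g=\sqrt\gamma$. Apply (10) with $\nu=p_N$, $\psi=1/u$ and $w=1-g$. Let $F=Y\mathbf 1\{X\in A\}$, so that $s=0$ on $A$ and $s=1$ elsewhere. For every feasible $\pi$, the Cauchy–Schwarz inequality gives

$$V(p,\pi)=\bar{\mathbb E}\frac{\mathbf 1_A}{u}+\bar{\mathbb E}\frac{\mathbf 1_{A^c}}{v}\ \ge\ (1-g)(1+\chi^2(p))+\frac{g^2}{\gamma}=2-g+(1-g)\chi^2(p).$$

The design with $(u,v)=(1+g,0)$ on $A$ and $(u,v)=(g,g)$ elsewhere is feasible and has variance $2/(1+g)$. Dividing proves the inequality. The last statement of the theorem follows from Theorem 1. ∎

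### A.3. Proof of Lemma 1

Put $\varepsilon=\frac12\sqrt{2\kappa-1}$. Direct expansion gives

$$G_\kappa(\rho)=(1-\rho)^2-e(\rho)^2,\qquad e(\rho)=\rho+\frac{\kappa}{2\rho}-1=\frac{(\rho-1/2)^2+\varepsilon^2}{\rho}. \tag{11}$$

Hence $\rho_k$ lies in $[\kappa/2,1]$, is nondecreasing in $k$, and is continuous in $\kappa$.

At $\kappa=1$ we have $\rho_1=1$. At $\kappa=1/2$ we have $G_\kappa\ge1/4$ on $[1/4,1/2]$, so $\rho_k\le1/2$ for all $k$. Thus $\kappa_L$ exists and exceeds $1/2$.

For $\kappa<\kappa_L$ we have $\rho_L<1$, so $G_\kappa(\rho_k)>0$ for all $k<L$. Letting $\kappa\uparrow\kappa_L$ gives the equalities in (3). The strict inequalities follow from (11), since $e>0$. In particular, $\rho_{L-1}<1$ at $\kappa_L$. As $\kappa_L\le\kappa_{L-1}$, this forces $\kappa_L<\kappa_{L-1}$.

**Small $L$.** Let $\delta=\sqrt{1-\kappa}$. Then $\rho_1=1-\delta$ and $G_\kappa(\rho_1)=\delta^2-(1-\delta)^2/4$. For $L=2$ this must vanish, so $\delta=1/3$ and $C_2=9/8$. For $L=3$, the equation $G_\kappa(\rho_2)=0$ gives $\rho_2=(1+\delta)/2$. Then (3) gives $(1-\delta)^2=2\delta^2$, so $\delta=\sqrt2-1$ and $C_3=(1+\sqrt2)/2$.

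**Large $L$.** Take $\kappa=\kappa_L$ and $x_k=\rho_k-1/2$. By (3) and (11),

$$x_{k+1}-x_k=\frac{(x_k^2+\varepsilon^2)^2}{\rho_k^2(2-\rho_k-\rho_{k+1})}. \tag{12}$$

Every step has length at least $\varepsilon^4/2$, so $\varepsilon\to0$ as $L\to\infty$. Fix a small $\eta>0$ and take $L$ large enough that $\varepsilon<\eta$. At most $2\eta^{-4}$ steps start with $|x_k|>\eta$.

If $|x_k|\le\eta$, the denominator in (12) is at least $\rho_k^2(1-\rho_k)$. The step therefore has length $O(\eta^3)\sqrt{x_k^2+\varepsilon^2}$. It follows that the denominator is $1/4+O(\eta)$ and that

$$\int_{x_k}^{x_{k+1}}\frac{dx}{4(x^2+\varepsilon^2)^2}=1+O(\eta).$$

These steps cover $[-\eta/2,\eta]$. Indeed, $x_0<-\eta$, and the recursion is a nondecreasing map that sends $x=-\eta$ to $-\eta+O(\eta^4)$. The integral over the whole line is $\boldsymbol\pi/(8\varepsilon^3)$, so

$$L=(1+O(\eta))\frac{\boldsymbol\pi}{8\varepsilon^3}+O_\eta(1).$$

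Letting $L\to\infty$ and then $\eta\to0$ gives $2\varepsilon\sim(\boldsymbol\pi/L)^{1/3}$. Since $C_L=2/(1+4\varepsilon^2)$, the result follows. ∎

### A.4. Proof of Theorem 3

We treat the estimated variances, since the exact case is $K=1$. The constants $b_k$ can be absorbed into $\lambda_k$, so assume $\sigma_k^2\le\hat\sigma_k^2\le K\sigma_k^2$.

By orthogonality of martingale differences, every $\mathcal G_j$-measurable $Z\ge0$ satisfies

$$\mathbb E[Z\sigma_j^2]=\sum_{k\ge j}\mathbb E[ZD_k^2]. \tag{13}$$

In particular, on $\{\sigma_j=0\}$ we have $D_k=\sigma_k=0$ almost surely for all $k\ge j$. Expectations involving $h_k$ are taken over $\{\sigma_k>0\}$.

The proof uses two lemmas. The first reduces the variance bound to an inequality for each unit.

**Lemma 2.** *Let $r$ be feasible, with $r_k=0$ on $\{\sigma_k=0\}$. Let $\lambda_k\ge0$ satisfy $\lambda_k(\gamma_k-\mathbb Er_k)=0$, and put $h_k=(\sum_{j\le k}\lambda_j/\hat\sigma_j^2)^{1/2}$. Suppose that for some $\kappa>0$ and every $k$,*

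$$\frac{\kappa}{r_k}+\sum_{j\le k}(h_j^2-h_{j-1}^2)r_j\le2h_k\quad\text{on }\{\sigma_k>0\}. \tag{14}$$

*Then $\kappa V(r)\le KV^*$.*

*Proof.* Let $\Lambda=\sum_j\lambda_j\gamma_j$ and $J=\sum_k\mathbb E[D_k^2h_k]$. By (13),

$$\Lambda=\sum_j\mathbb E\big[r_j(h_j^2-h_{j-1}^2)\hat\sigma_j^2\big]\le K\sum_k\mathbb E\Big[D_k^2\sum_{j\le k}(h_j^2-h_{j-1}^2)r_j\Big].$$

Multiplying (14) by $D_k^2$, taking expectations and summing therefore gives $\kappa V(r)+\Lambda/K\le2J$.

For any feasible $r'$, equation (13) and the inequalities $r'_j\ge r'_k$ for $j\le k$ give

$$\Lambda\ge\sum_j\mathbb E\big[r'_j(h_j^2-h_{j-1}^2)\sigma_j^2\big]\ge\sum_k\mathbb E[D_k^2r'_kh_k^2].$$

Since $K/r'_k+r'_kh_k^2/K\ge2h_k$, we obtain $KV(r')+\Lambda/K\ge2J$. Comparing the two bounds proves the lemma. ∎

The second lemma shows that the update (4) can always be carried out.

**Lemma 3.** *Let $\kappa=\kappa_L$ and $0\le k<L$. Suppose that $0\le h\le\rho_ky$, $h'\ge h$ and $h'>0$. Then*

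$$P(u)=\kappa u(u-y)+(u-h')^2-(u-h)^2$$

*has real roots, and the larger root is at least $u_0=\max\{y,h'/\rho_{k+1}\}$.*

*Proof.* The leading coefficient is positive, so it suffices to show that $P(u_0)\le0$. If $u_0=y$, then $h\le h'\le y$ and $P(y)=(y-h')^2-(y-h)^2\le0$.

Otherwise put $\tau=y/u_0\in[0,1)$. Then $h/u_0\le\rho_k\tau\le1$, and (3) gives

$$\frac{P(u_0)}{u_0^2}\le\kappa(1-\tau)+G_\kappa(\rho_k)-(1-\rho_k\tau)^2=-\Big(1-\rho_k\tau-\frac{\kappa}{2\rho_k}\Big)^2\le0.\qquad∎$$

We now prove the theorem. In the first phase, (4) gives $r_1=\rho_1\hat\sigma_1/\sqrt{\lambda_1}$. Hence $\lambda_1>0$ and the budget is met exactly.

By Lemma 3 and induction, for any $\lambda_2,\dots,\lambda_k\ge0$ the root $y_k$ exists and satisfies $y_k\ge y_{k-1}$ and $h_k\le\rho_ky_k$. Thus $r_k\le r_{k-1}$.

For $k\ge2$, the variable $r_k$ is continuous in $\lambda_k$. It tends to zero as $\lambda_k\to\infty$, because $y_k\ge h_k$. By dominated convergence, $\mathbb Er_k$ has the same two properties. So the smallest feasible $\lambda_k$ exists, and $\mathbb Er_k=\gamma_k$ whenever $\lambda_k>0$. Its choice uses only current and past variances, so the rule is blind.

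Finally, dividing (4) by $u=y_k$ gives

$$\kappa(y_k-y_{k-1})+\frac{h_k^2-h_{k-1}^2}{y_k}=2(h_k-h_{k-1}).$$

Summing over phases gives (14) with equality, and Lemma 2 completes the proof. ∎

### A.5. Proof of Theorem 4

**The budgets.** We follow the equality case of Lemma 3. Let $\kappa=\kappa_L$ and

$$\tau_k=\frac1{\rho_k}\Big(1-\frac{\kappa}{2\rho_k}\Big),\qquad 0\le k<L.$$

Then $\tau_0=0$. For $k\ge1$ we have $0<\tau_k<1$, because $\rho_k>\kappa/2$ and $e(\rho_k)>0$. Define numbers

$$y_1=1,\quad y_{k+1}=y_k/\tau_k,\qquad h_0=0,\quad h_k=\rho_ky_k.$$

Set $\gamma_1=1$, $\gamma_{L+1}=0$ and

$$\gamma_{k+1}=\gamma_k\frac{y_k-h_k}{y_{k+1}-h_k}\quad(1\le k<L),\qquad w_k=h_k(\gamma_k-\gamma_{k+1})\quad(1\le k\le L).$$

For $k<L$ we have $h_k<y_k<y_{k+1}$. The budgets $\gamma_1,\dots,\gamma_L$ are therefore positive and strictly decreasing, and every $w_k$ is positive. The definitions give $w_k=\gamma_ky_k-\gamma_{k+1}y_{k+1}$ for $k<L$, and $w_L=\gamma_Ly_L$. Hence

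$$\sum_{j\ge k}w_j=\gamma_ky_k,\qquad\sum_jw_j=1. \tag{15}$$

We claim that $\gamma_k(h_k^2-h_{k-1}^2)=\kappa w_ky_k$. Divide both sides by $\gamma_ky_k^2$. By (3), the left side becomes

$$\rho_k^2-\Big(1-\frac{\kappa}{2\rho_{k-1}}\Big)^2=2\rho_k^2-2\rho_k+\kappa.$$

For $k<L$, the right side becomes

$$\kappa\rho_k\frac{1-\tau_k}{1-\rho_k\tau_k}=2\rho_k^2(1-\tau_k)=2\rho_k^2-2\rho_k+\kappa.$$

For $k=L$, both sides become $\kappa$. This proves the claim, and summation by parts gives

$$\kappa\sum_kw_ky_k=\sum_kh_k^2(\gamma_k-\gamma_{k+1})=\sum_kw_kh_k. \tag{16}$$

**The predictions.** Normalize $\mathbb E\sigma(X)=1$ and let $\nu=p_N$. We construct a partition $A_1,\dots,A_L$ of $\{\sigma>0\}$ with $\nu(A_k)=w_k$, and set $F_k=Y\mathbf 1\{X\in A_k\}$ for $k<L$. For any such partition,

$$D_k=(Y-\mathbb E[Y\mid X])\mathbf 1\{X\in A_k\}.$$

Suppose that $A_1,\dots,A_{k-1}$ have been chosen, and let $B_k$ be the remaining set. The blind rule has now determined $r_k$. On $B_k$ all earlier predictions are zero, so $r_k$ is a function of $X$ there. By (15), $\nu(B_k)=\gamma_ky_k$.

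Feasibility gives $\int_{B_k}(r_k/\sigma)\,d\nu\le\gamma_k$. By the Cauchy–Schwarz inequality,

$$\int_{B_k}\frac{\sigma}{r_k}\,d\nu\ge\frac{\nu(B_k)^2}{\gamma_k}=\nu(B_k)y_k.$$

Choose $A_k\subseteq B_k$ by (10), with $\psi=\sigma/r_k$ and $w=w_k$. Then

$$\mathbb E[D_k^2/r_k]=\int_{A_k}\frac{\sigma}{r_k}\,d\nu\ge w_ky_k.$$

Thus $V(r)\ge\sum_kw_ky_k$.

**The informed design.** On $A_k$, set $r'_j=\sigma/h_k$ for $j\le k$ and $r'_j=0$ for $j>k$. This design depends only on $X$ and is nonincreasing in $j$. It is feasible because $\mathbb Er'_j=\sum_{k\ge j}w_k/h_k=\gamma_j$. Its variance is $\sum_kw_kh_k$, so (16) gives $V^*\le\kappa V(r)$. ∎

### A.6. Proof of Theorem 5

**Upper bound.** On $\{\sigma_k>0\}$, put $\zeta_j=t_j/\sigma_j$, so that $1/r_k=\max_{j\le k}\zeta_j$. Take $\lambda_j=t_j^2/L$. By continuity, the budget binds whenever $\lambda_j>0$. With $h_k^2=L^{-1}\sum_{j\le k}\zeta_j^2$, we have

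$$\frac{1}{\sqrt L\,r_k}\le h_k,\qquad\sum_{j\le k}(h_j^2-h_{j-1}^2)r_j\le\frac1L\sum_{j\le k}\zeta_j\le h_k.$$

Lemma 2 therefore applies with $\kappa=1/\sqrt L$ and $K=1$.

**Lower bound.** Fix $\eta\in(0,1)$. We use strata $I\in\{0,\dots,L\}$, where $I$ is a function of $X$ and $X$ carries no other information. Let $m_0=1$ and $m_i=L^{-1/2}$ for $i\ge1$. Let $z_{ki}=1$ if $i\in\{0,k\}$, and $z_{ki}=\eta^2$ otherwise. Put

$$a_1=\Big(\sum_im_iz_{1i}\Big)^{-1},\qquad a_{k+1}=\eta^2a_k.$$

The numbers $a_km_iz_{ki}$ are nonincreasing in $k$ and sum over $i$ to one when $k=1$. We can therefore choose nested events $E_1\supseteq\dots\supseteq E_L$, with $E_1$ the whole space, such that

$$\mathbb P(I=i,E_k)=a_km_iz_{ki}.$$

Let $F_k=\mathbf 1_{E_{k+1}}$ for $k<L$. Let $Y=\xi\mathbf 1_{E_L}/\sqrt{a_Lz_{LI}}$, where $\xi$ is an independent uniform sign. Then $D_L=Y$, all other $D_k$ vanish, and

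$$\mathbb E[Y^2\mathbf 1\{I=i\}]=m_i,\qquad \sigma_k^2=\frac{\mathbf 1_{E_k}}{a_kz_{kI}}.$$

Define $y_{ki}=\max_{j\le k}\sqrt{z_{ji}}$ and $r_k=\mathbf 1_{E_k}/(b\,y_{kI})$, where $b$ is chosen so that $\mathbb Er_1=1$. Take the budgets $\gamma_k=\mathbb Er_k$. Stratum 0 alone shows that $\gamma_k\ge a_k/b$.

The design $r$ has the repeated Neyman form with $t_k=b/\sqrt{a_k}$, and it exhausts each budget. Since that form is monotone in $t_k$, the rule produces exactly this design. As $y_{Li}=1$ for every $i$,

$$V(r)=b\sum_im_i=b(1+\sqrt L).$$

For comparison, let $A=2+L\eta^2$. Set $r'_k=\mathbf 1_{E_k}/(bA)$ in stratum 0 and $r'_k=\sqrt L\,\mathbf 1_{E_k}/(bA)$ elsewhere. Then

$$\mathbb Er'_k=\frac{a_k}{bA}\big(2+(L-1)\eta^2\big)\le\gamma_k,\qquad V(r')=2bA.$$

Thus $V(r)/V^*\ge(1+\sqrt L)/(2A)$, which exceeds $\sqrt L/4$ for small $\eta$. ∎
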